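\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}

\title{\bf Exact Conditions for Robust $H_\infty$ Filtering of Nonlinear
Differential-Algebraic Systems with an Unknown Configuration-Dependent
Mass Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust $H_\infty$ filtering is studied for Lipschitz descriptor systems whose
mass matrix contains $k$ unknown positive semidefinite inertias. These depend on
the configuration, act through the Euler--Lagrange equations, and may change the
rank of the mass matrix. Every equation and every measurement is assumed to be
subject to disturbance. Suppose that the nominal plant is stable and that each
inertia has unrestricted size and acts on at least three independent velocities.
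We prove that a causal filter with a given attenuation level exists if and only
if a filtering problem with a known mass matrix and $k$ scalar multipliers is
solvable. The filter is arbitrary and the nonlinearity is not relaxed. If the
rest of the plant is linear, or its other uncertainties are described by integral
bounds, the condition is a set of linear matrix inequalities (LMIs), and a linear
filter is optimal among all causal filters. We then consider unstructured
uncertainty in a positive semidefinite mass matrix of size at least three, with
a damped direction, nonlinearity in the state equation only, and no other
uncertainty. Here an uncertainty that is arbitrarily small in $C^r$ costs exactly
as much as complete ignorance of the mass matrix, and a static gain obtained from
one LMI is optimal.
\end{abstract}

\emph{keywords}: Robust Filtering, Nonlinear $H_\infty$, Descriptor Systems,
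Uncertain Mass Matrix, Lossless S-Procedure

\section{Introduction}

Physical modeling of mechanisms and networks leads to differential-algebraic
equations (DAEs), also called descriptor systems. The matrix $\E$ multiplying the
derivative holds the inertial parameters, which are often poorly known. Payloads
change, inertias vary with the configuration, and an algebraic equation may stand
for a small mass that was neglected. An error in $\E$ can therefore change even
the order of the model.

Robust $H_\infty$ filters for Lipschitz descriptor systems were designed through
LMIs by Abbaszadeh and Marquez \cite{AM} and by Abbaszadeh \cite{Abb}. For a
recent design with a wider class of nonlinearities, see \cite{ST}. The method of
\cite{Abb} needs $\E$ to be known, because its generalized Lyapunov function is
built from $\E$. That paper closes by posing uncertainty in the mass matrix as an
open problem.

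Perturbations of $\E$ have been treated for linear systems in state feedback
\cite{Lin}, in discrete-time Kalman filtering \cite{ITC}, in multiparameter
singular perturbations \cite{KK}, and through stability radii \cite{BMPS}. To our
knowledge, no necessary and sufficient condition is available for the existence
of an $H_\infty$ filter when $\E$ is uncertain.

\paragraph{Three aspects of mass matrix uncertainty:}
We model the uncertain part of the mass matrix by $k$ unknown inertias that depend
on the configuration, as in multibody dynamics, and we assume that disturbances
enter all equations and measurements. The results are as follows.
\begin{itemize}
\item \textbf{Existence (Theorem 1):} For a nominally stable plant, the unknown
inertias can be eliminated without loss, at the price of one scalar each. This
holds for every fixed Lipschitz nonlinearity, with time-varying parametric
uncertainty, and over all causal filters, including adaptive and
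infinite-dimensional ones. Necessity holds for inertias of unrestricted size that
act on at least three velocities. It also holds for arbitrarily small inertias if
each may have one unmodeled internal coordinate.
\item \textbf{Design (Theorem 2):} LMIs give a linear filter of order at most
$\rank\E$ that is valid for all inertias. Under the hypotheses above, no causal
filter does better when the other uncertainties and nonlinearities are absent or
are described by integral bounds.
\item \textbf{Size (Theorem 3):} Let the mass uncertainty be unstructured, with
$\E=\E^T\succeq0$ of size at least three, a damped direction, nonlinearity in the
state equation only, and no other uncertainty. Then the optimal attenuation level
is the same for every positive bound on the inertia and on any fixed number of its
derivatives. It is attained by a static filter. No internal coordinates are
needed.
\end{itemize}
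All the filters remain valid for constant uncertain parameters. For those we prove
necessity only in the cases of Proposition 1, and Section 6 shows that it can
fail otherwise.

The closest earlier results are converse theorems for much larger uncertainty
classes. Colgate and Hogan \cite{CH} and Khong and van der Schaft \cite{KS} show
that passivity is necessary for robustness against all passive environments. The
lossless S-procedure of Megretski and Treil \cite{MT} handles several integral
constraints on a linear plant, and Savkin and Petersen \cite{SP} show that
nonlinear controllers give no advantage against such constraints. Multiplier LMIs
for robust filtering appear in \cite{LF}. In our problem the uncertainty is a pure
kinetic energy, the plant is nonlinear, and the filter need never forget its past.

Two tools overcome these differences. The first is a conformal change of metric
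along a curve, a device familiar in Riemannian geometry (see \cite{Rif}). We use
it to show that an unknown inertia can imitate any force that keeps the stored
energy positive. The second is Blackwell's approachability strategy \cite{Bla},
which takes the place of the convexity argument in the S-procedure.

Section 2 states the problem and proves three lemmas. Section 3 characterizes the
existence of a filter, and Section 4 converts the condition into LMIs. Section 5
treats small uncertainty. Section 6 solves an example in closed form, and
Section 7 concludes.

\section{Preliminaries and Problem Statement}

Consider the system
\begin{align}
(\Sigma_s):\quad \tfrac{d}{dt}(\E x)+R^Tf&=(A+\Delta A(t))x+\Phi(x,u)+Bw,
\label{s1}\\
y&=(C+\Delta C(t))x+\Psi(x,u)+Dw,\label{s2}
\end{align}
where $x\in\R^n$, the input $u$ is known, and $z=Hx$ is to be estimated. The map
$(\Phi,\Psi)$ is continuous, vanishes at $x=0$, and is globally Lipschitz in $x$
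with constant $\gamma$, uniformly in $u$. As in \cite{Abb},
\[
\begin{bmatrix}\Delta A(t)\\ \Delta C(t)\end{bmatrix}
=\begin{bmatrix}M_1\\M_2\end{bmatrix}F(t)N,\qquad F^T(t)F(t)\preceq I.
\]
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\mathcal L_2$
norm on the interval under consideration.

The term that is absent from \cite{Abb} is $R^Tf=\sum_{i=1}^kR_i^Tf_i$. The
matrices $R_i\ne0$ are known, and $f_i$ is the inertial force of body $i$:
\begin{equation}\label{EL}
v_i=R_ix,\qquad \dot q_i=v_i,\qquad
f_i=\tfrac{d}{dt}\big(J_i(q_i)v_i\big)
-\tfrac12\nabla_{q_i}\big(v_i^TJ_i(q_i)v_i\big).
\end{equation}
The \emph{inertia} $J_i$ is an unknown smooth function with symmetric positive
semidefinite values. The coefficient of $\dot x$ in \eqref{s1} is thus
$\E+\Delta\E$, where
\[
\Delta\E=\sum_{i=1}^kR_i^TJ_i(q_i)R_i.
\]
Its rank is not prescribed. The other terms in \eqref{EL} are the Coriolis and
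centrifugal forces, which vanish if $J_i$ is constant. The kinetic energy
$h_i=\frac12v_i^TJ_i(q_i)v_i$ satisfies
\begin{equation}\label{bal}
h_i\ge0,\qquad \dot h_i=v_i^Tf_i.
\end{equation}

We say that body $i$ has an \emph{internal coordinate} $\theta_i\in\R$ if the force
law in \eqref{EL} holds with $(q_i,\theta_i)$, $(v_i,\dot\theta_i)$ and $(f_i,0)$
in place of $q_i$, $v_i$ and $f_i$, for an inertia with one more row and column.
An unmodeled free rotor is an example, and the idea of such hidden motions goes
back to Hertz \cite{Her}. The balance \eqref{bal} still holds. Bodies have no
internal coordinates unless we say so.

A \emph{free trajectory} on $[0,T]$ is a solution $(x,f,w,u,F,y)$ of
\eqref{s1}--\eqref{s2} with $x,f,w\in\mathcal L_2$, $\E x\in H^1$, $u$ and $F$
measurable, and $\E x(0)=0$. Here $f$ is unconstrained. It is a \emph{cycle} if
also $\E x(T)=0$, so that cycles can be concatenated. It is a \emph{motion} if
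\eqref{EL} holds in the sense of distributions and \eqref{bal} holds with
$h_i(0)=0$. The balance is automatic for classical solutions, and all our lower
bounds use smooth $x$. No assumption on the index is needed.\\

\textbf{Assumption 1.} The matrix $\left[\begin{smallmatrix}B\\D\end{smallmatrix}\right]$
has full row rank.\\

\textbf{Assumption 2.} For every initial value of $\E x$, the equation
$\frac d{dt}(\E x)=Ax+\Phi(x,0)$ has a solution on $[0,\infty)$ with
$\E x(t)\to0$.\\

Assumption 1 is in force throughout. It holds as soon as every equation and
measurement has an independent disturbance, however small its weight. It allows
us to prescribe $x,f,u,F,y$ and solve for $w$ with a fixed right inverse. Likewise,
a small change of $(x,\E x,f)$ in $\mathcal L_2\times H^1\times\mathcal L_2$ can be
absorbed by a small change of $w$ in $\mathcal L_2$, with $u,F,y$ unchanged.
Assumption 2 is a weak form of the nominal stability assumed in \cite{Abb}.

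\subsection{Filter Structure}

A \emph{filter} is any rule that assigns a measurable estimate $z_F$ to every
\emph{record} $(u,y)$ on every interval $[0,T]$, and that is causal: records that
agree on $[0,t]$ receive estimates that agree on $[0,t]$. The rule may use
$\Phi$ and $\Psi$ in any way. Every well-posed causal filter of the general
structure in \cite{Abb}, started at zero, is included.

\subsection{Disturbance Attenuation Level}

Let $e=z-z_F$ and $\mu>0$. A filter has \emph{level $\mu$} for a class of inertias
if $\|e\|\le\mu\|w\|$ along every motion with inertias in that class. For a free
trajectory $\omega$ and a given filter, put
\[
g_0(\omega)=\|e\|^2-\mu^2\|w\|^2\in(-\infty,\infty],\qquad
g_i(\omega)=\int_0^Tv_i^Tf_i\,dt,
\]
and $g=(g_1,\dots,g_k)$. Only $g_0$ depends on the filter. We need three lemmas.\\

\emph{\textbf{Lemma 1.} Let $\mathcal T$ be a set of free trajectories and let
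$K\subset\R^k$ be compact. Suppose that for every finite
$\mathcal T_0\subset\mathcal T$ and every $\eta>0$, some $\tau\in K$ and some
filter satisfy $g_0+\tau^Tg\le\eta$ on $\mathcal T_0$. Then some $\tau\in K$ and
some filter satisfy $g_0+\tau^Tg\le0$ on $\mathcal T$.}\\

\textbf{Proof:} For $\omega\in\mathcal T$, let $\mathcal B_\omega$ be the closed
ball in $\mathcal L_2$ with center $z_\omega$ and squared radius
$1+\mu^2\|w_\omega\|^2+\max_K|\tau^Tg(\omega)|$, with the weak topology. The space
$K\times\prod_\omega\mathcal B_\omega$ is compact by Tychonoff's theorem. On its
points $(\tau,(\hat z_\omega))$ impose
\[
\|z_\omega-\hat z_\omega\|^2-\mu^2\|w_\omega\|^2+\tau^Tg(\omega)\le\eta
\qquad(\omega\in\mathcal T,\ 0<\eta\le1),
\]
and $\hat z_\omega=\hat z_{\omega'}$ on $[0,t]$ whenever the two records agree on
$[0,t]$. These conditions are closed, and any finite number of them can be met by
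hypothesis. Hence all of them can be met. Given a record, output $\hat z_\omega$
for as long as the record agrees with that of some $\omega\in\mathcal T$, and zero
afterwards. This is the required filter. $\blacksquare$\\

\emph{\textbf{Lemma 2.} Let $v,f:[0,T]\to\R^d$ be smooth, with $v(0)=0$ and
$f=m_0\dot v$ on some interval $[0,t_0]$, where $m_0$ is constant and $t_0>0$.
Suppose that $q(t)=\int_0^tv$ is injective and that $h(t)=\int_0^tv^Tf$ satisfies
$0<2h<\rho|v|^2$ on $(0,T]$. Then there is a smooth $m:\R^d\to(0,\rho)$, constant
outside a compact set, such that}
\[
f=\tfrac d{dt}\big(m(q)v\big)-\tfrac12|v|^2\nabla m(q).
\]

\textbf{Proof:} Define
\[
a=\frac{2h}{|v|^2},\qquad b=\frac{2}{|v|^2}\Big(\tfrac d{dt}(av)-f\Big).
\]
On $(0,t_0]$ these equal $m_0$ and $0$, so they are smooth on $[0,T]$. It suffices
to achieve $m(q(t))=a(t)$ and $\nabla m(q(t))=b(t)$. Since
$v^Tf=\dot h=\frac12\dot a|v|^2+av^T\dot v$, we have the compatibility relation
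$b^Tv=\dot a$.

By injectivity and compactness, a small neighborhood of $q(t_1)$ meets the curve
only at times near $t_1$. If $t_1>0$, then $v(t_1)\ne0$, so there is a smooth
function $s$ on this neighborhood with $s(q(t))=t$. (If $t_1=T$, first extend
$q,a,b$ smoothly.) The function
\[
\pi\mapsto a(s(\pi))+b(s(\pi))^T\big(\pi-q(s(\pi))\big)
\]
has value $a$ and gradient $b+(\dot a-b^Tv)\nabla s=b$ on the curve. Its values lie
in $(0,\rho)$ if the neighborhood is small. Near $q(0)$, and on the complement of
the curve, use the constant $m_0$. Glue finitely many of these functions by a
partition of unity $(\psi_l)$. On the curve the result has value $a$ and gradient
$b+a\nabla\sum_l\psi_l=b$. $\blacksquare$\\

\emph{\textbf{Lemma 3.} Let a free trajectory satisfy $x=tx_0$ and
$f_i=m_iR_ix_0\ne0$ on some interval $[0,t_0]$, with constants $m_i>0$. Suppose
that $h_i(t):=\int_0^tv_i^Tf_i>0$ on $(0,T]$ for all $i$. In each of the following
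cases there are motions with the same $u,F,y$ and with $(x,w)$ arbitrarily close in
$\mathcal L_2$. Their inertias are constant outside compact sets.}
\begin{itemize}
\item[(i)] \emph{$\rank R_i\ge3$ for all $i$. If in addition $x,f$ are smooth and
$2h_i<\rho|v_i|^2$ on $(0,T]$, one can take $J_i\preceq\rho I$.}
\item[(ii)] \emph{Internal coordinates are allowed. One can then take
$J_i\preceq\rho I$ for any $\rho>\max_im_i$.}
\end{itemize}

\textbf{Proof:} Approximate the component of $x$ orthogonal to $\ker\E$ in $H^1$,
and the other component and $f$ in $\mathcal L_2$, by smooth functions. After
halving $t_0$, this can be done with no change on $[0,t_0]$. The functions $h_i$
change uniformly little, so they remain positive on $(0,T]$. This change and the
next are absorbed into $w$.

(i) Replace $x$ by $x+tc$ and $f_i$ by $f_i+m_iR_ic$, with $c\in\R^n$ small. The new
velocity vanishes at some $t>0$, or the new curve $q_i$ meets itself, only if
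\[
R_ic=-\frac{v_i(t)}t\quad\text{or}\quad
R_ic=-2\,\frac{q_i(t)-q_i(s)}{t^2-s^2}\qquad\text{for some }0\le s<t\le T.
\]
The right sides are smooth functions of at most two parameters. Their values form
a null set in $\im R_i$, which has dimension at least three. So almost every $c$
avoids both events. On $(0,t_0]$ we still have $2h_i=m_i|v_i|^2$, and on $[t_0,T]$
strict inequalities persist for small $c$. Apply Lemma 2 to each body, with the
given $\rho$, or else with any $\rho>\sup2h_i/|v_i|^2$.

(ii) Let $\dot\theta_i=\kappa\psi(t)$, where $\psi$ is smooth, zero on $[0,t_0/2]$
and positive afterwards. The curve $(q_i,\theta_i)$ is injective. For large $\kappa$
we have $2h_i<\rho(|v_i|^2+\dot\theta_i^2)$ on $(0,T]$. Apply Lemma 2 to the velocity
$(v_i,\dot\theta_i)$ and the force $(f_i,0)$. $\blacksquare$

\section{Existence of $H_\infty$ Filters}

The first theorem removes the unknown inertias from the problem. Its statement (a)
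concerns the plant with the known mass matrix $\E$, in which $f$ is simply one more
unknown input.\\

\emph{\textbf{Theorem 1.} Let $(\Sigma_s)$ satisfy Assumptions 1 and 2, and fix
$\mu>0$ and $\rho_0>0$. Statements (a), (b) and (c) below are equivalent. If
$\rank R_i\ge3$ for all $i$, they are also equivalent to (d).}
\begin{itemize}
\item[(a)] \emph{There are $\tau_1,\dots,\tau_k\ge0$ and a filter such that every
free trajectory satisfies}
\begin{equation}\label{mult}
\|e\|^2+\sum_{i=1}^k\tau_i\int_0^Tv_i^Tf_i\,dt\le\mu^2\|w\|^2.
\end{equation}
\item[(b)] \emph{Some filter has level $\mu$ for all inertias, with or without
internal coordinates.}
\item[(c)] \emph{Some filter has level $\mu$ for all inertias with an internal
coordinate and $J_i\preceq\rho_0I$.}
\item[(d)] \emph{For every $\rho<\infty$, some filter has level $\mu$ for all
inertias without internal coordinates and with $J_i\preceq\rho I$.}
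\end{itemize}

\textbf{Proof:} Along a motion $g_i=h_i(T)\ge0$. So (a) implies (b), which implies
(c) and (d). If (d) holds, Lemma 1 with $K=\{0\}$ gives a single filter of level
$\mu$ for all bounded inertias. It therefore suffices to assume that (a) fails and
to construct, for an arbitrary filter, a motion of the required kind with $g_0>0$.

\emph{Step 1: reduction to cycles.} Any free trajectory can be continued with
$f=0$, $w=0$, $u=0$, $F=0$ until $|\E x|\le\delta$, by Assumption 2. It can then be
steered to $\E x=0$ in unit time with $f=0$ and a disturbance of norm $O(\delta)$.
The continuation leaves $g$ unchanged and, by causality, lowers $g_0$ by at most
$O(\delta^2)$. Thus \eqref{mult} for all cycles implies \eqref{mult} in general.
Since (a) fails, no $\tau\ge0$ and no filter satisfy \eqref{mult} on all cycles.

\emph{Step 2: a finite set of test cycles.} Choose $x_0$ with all $R_ix_0\ne0$.
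Define a \emph{launch} to be a cycle on $[0,2]$ with
\[
x=\min(t,2-t)\,x_0,\qquad
f_i=\tfrac12\rho_0R_ix_0\ \text{ on }[0,1],\qquad f_i=0\ \text{ on }(1,2].
\]
It has $g_i=\frac14\rho_0|R_ix_0|^2>0$, and these numbers can be made arbitrarily
large by scaling $x_0$.

We claim that there are a finite set $\mathcal C$ of cycles and numbers $L,\eta>0$
with the following property, where $\bar g=(\min(g_0,L),g_1,\dots,g_k)$. For every
filter and every $\lambda=(\lambda_0,\dots,\lambda_k)\ge0$,
\begin{equation}\label{force}
\lambda^T\big(\bar g(\omega)-\eta\mathbf 1\big)\ge0
\quad\text{for some }\omega\in\mathcal C.
\end{equation}
Normalize $\sum\lambda_i=1$. For one fixed launch we have $g_i>0$ and
$\bar g_0\ge-\mu^2\|w\|^2$. So there are $\epsilon_0,\eta_0>0$, independent of $L$
and of the filter, such that $\lambda^T\bar g\ge\eta_0$ whenever
$\lambda_0\le\epsilon_0$.

If $\lambda_0\ge\epsilon_0$, then $\tau=(\lambda_1,\dots,\lambda_k)/\lambda_0$ lies
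in $K=[0,1/\epsilon_0]^k$. By Step 1 and Lemma 1, there are a finite set
$\mathcal C_1$ of cycles and $\eta_1>0$ such that, for every filter and every
$\tau\in K$, some member of $\mathcal C_1$ has $g_0+\tau^Tg>\eta_1$. With
$L=\eta_1+\max_{K,\mathcal C_1}|\tau^Tg|$, that member also has
$\bar g_0+\tau^Tg\ge\eta_1$. Add the fixed launch to $\mathcal C_1$ and take
$\eta=\min(\eta_0,\epsilon_0\eta_1)$. This proves the claim.

\emph{Step 3: defeating a given filter.} There are constants $c,c'$, independent of
the filter, with $|\bar g-\eta\mathbf1|\le c$ and $\int|v_i^Tf_i|\le c'$ on
$\mathcal C$. Fix a filter. Begin with a launch having all $g_i>c'+c^2/(4\eta)$, and
append cycles from $\mathcal C$ one at a time. After any fixed past record, the
future behavior of the filter is again a filter, so \eqref{force} is available at
every stage.

Let $\bar g^{(r)}$ be the vector produced by the $r$th appended cycle, and put
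\[
d_\ell=\sum_{r\le\ell}\big(\eta\mathbf1-\bar g^{(r)}\big).
\]
Following Blackwell \cite{Bla}, choose the next cycle by \eqref{force} with
$\lambda=d_\ell^+$, the componentwise positive part. Then
\[
|d_{\ell+1}^+|^2\le\big|d_\ell^++\eta\mathbf1-\bar g^{(\ell+1)}\big|^2
\le|d_\ell^+|^2+c^2.
\]
Consequently, for $i=0,\dots,k$ and all $\ell$,
\[
\sum_{r\le\ell}\bar g_i^{(r)}\ge\eta\ell-c\sqrt\ell\ge-\frac{c^2}{4\eta}.
\]
For $i\ge1$, this and the choice of launch give $\int_0^tv_i^Tf_i>0$ at all times
$t>0$. For $i=0$, it shows that the whole concatenation has $g_0>0$ when $\ell$ is
large.

Now apply Lemma 3, using (ii) with $\rho=\rho_0$ for statement (c), and (i) for
statement (d). The approximating motions have the same record, hence the same
$z_F$. A sufficiently close one has $g_0>0$. $\blacksquare$\\

\textbf{Remark 1.} If $\E=0$, a single value of $\rho$ suffices in (d). Indeed,
running a motion $\kappa$ times faster gives a motion with inertias
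$J_i(\kappa q)/\kappa$. A filter for the bound $\rho$ therefore yields one for the
bound $\kappa\rho$ by a change of time scale.

\section{Converting the Existence Condition into LMIs}

Theorem 1 does not restrict the filter, and does not construct it. To obtain a
design, write
\begin{gather*}
p_1=FNx,\quad\Gamma_1=N,\qquad p_2=(\Phi,\Psi),\quad\Gamma_2=\gamma I,\\
\begin{bmatrix}B_p\\D_p\end{bmatrix}p=\begin{bmatrix}M_1\\M_2\end{bmatrix}p_1+p_2,
\end{gather*}
omitting any channel with $\Gamma_j=0$. Every motion of $(\Sigma_s)$ is a motion of
\begin{align}
(\Sigma_p):\quad&\tfrac d{dt}(\E x)+R^Tf=Ax+B_pp+Bw,\qquad y=Cx+D_pp+Dw,\notag\\
&\int_0^t|p_j|^2\le\int_0^t|\Gamma_jx|^2\quad\text{for all $t$ and $j$},\label{iqc}
\end{align}
where $p$ is now any signal satisfying \eqref{iqc}. The two systems coincide if both
channels are absent.

Let $\E=\E_L\E_R$ be a full-rank factorization and put $\xi=\E_Rx$. We use $\nu$ for
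the value of $\dot\xi$. Define the subspaces
\begin{align*}
\mathcal Z&=\{\zeta=(x,\nu,f,p,w):\ \E_L\nu+R^Tf=Ax+B_pp+Bw\},\\
\mathcal Z_0&=\{\zeta\in\mathcal Z:\ Cx+D_pp+Dw=0\},
\end{align*}
and the quadratic form
\[
S(\zeta)=\sum_i\tau_i(R_ix)^Tf_i
+\sum_j\sigma_j\big(|\Gamma_jx|^2-|p_j|^2\big)-\mu^2|w|^2.
\]
Once bases of $\mathcal Z$ and $\mathcal Z_0$ are chosen, the following are LMIs in
$P,Q,\tau,\sigma$ and $\mu^2$:
\begin{align}
&2\xi^TP\nu+S(\zeta)\le0&&\text{for all }\zeta\in\mathcal Z,\label{L1}\\
&2\xi^TQ\nu+S(\zeta)+|Hx|^2\le0&&\text{for all }\zeta\in\mathcal Z_0,\label{L2}\\
&Q\succeq P\succeq0,\quad\tau\ge0,\quad\sigma\ge0.\label{L3}
\end{align}

\emph{\textbf{Theorem 2.} Let Assumption 1 hold.}
\begin{itemize}
\item[(i)] \emph{If \eqref{L1}--\eqref{L3} are feasible, there is a filter}
\[
\dot x_F=A_Fx_F+B_Fy,\qquad z_F=C_Fx_F+D_Fy,\qquad x_F(0)=0,
\]
\emph{of order at most $\rank[\E\ \ R^T]-\rank R$, that has level $\mu$ for
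$(\Sigma_p)$, hence for $(\Sigma_s)$, and for all inertias.}
\item[(ii)] \emph{Conversely, let Assumption 2 hold with $\Phi=0$. Suppose that
$(\Sigma_p)$ satisfies statement (c) of Theorem 1, or satisfies (d) and
$\rank R_i\ge3$ for all $i$. Then \eqref{L1}--\eqref{L3} are feasible.}
\end{itemize}

\textbf{Proof:} (i) Write $Q-P=W^TW$ with $W$ of full row rank. By \eqref{L1}, the
form $\Theta(\zeta)=-2\xi^TP\nu-S(\zeta)$ is positive semidefinite on $\mathcal Z$.
Denote its bilinear form by $\Theta(\cdot,\cdot)$.

By Assumption 1, the map $\zeta\mapsto(W\xi,Cx+D_pp+Dw)$ on $\mathcal Z$ is onto. Let
$\hat\zeta$ minimize $\Theta$ on the fiber over $(x_F,y)$. A point of the fiber is a
minimizer exactly when it is $\Theta$-orthogonal to the kernel of the map. So
$\hat\zeta$ can be chosen linear in $(x_F,y)$, and there is a unique vector $\pi$,
also linear in $(x_F,y)$, such that
\[
\Theta(\hat\zeta,\tilde\zeta)=\pi^TW\tilde\xi
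\qquad\text{for all }\tilde\zeta\in\mathcal Z_0.
\]
The filter is
\begin{equation}\label{filt}
\dot x_F=W\hat\nu-\pi,\qquad z_F=H\hat x.
\end{equation}
Along a trajectory put $\tilde\zeta=\zeta-\hat\zeta$. Then
$\tilde\zeta\in\mathcal Z_0$, $W\tilde\xi=W\xi-x_F$ and $e=H\tilde x$. Inequality
\eqref{L2} reads $2\tilde\xi^T(Q-P)\tilde\nu+|e|^2\le\Theta(\tilde\zeta)$. For
$V_0=\xi^TP\xi+|W\xi-x_F|^2$ we obtain
\begin{align}
\dot V_0+|e|^2+S(\zeta)
&=-\Theta(\zeta)+2\tilde\xi^T(Q-P)\tilde\nu+|e|^2
+2\Theta(\hat\zeta,\tilde\zeta)\notag\\
&\le-\Theta(\zeta)+\Theta(\tilde\zeta)+2\Theta(\hat\zeta,\tilde\zeta)
=-\Theta(\hat\zeta)\le0.\label{diss}
\end{align}
Now consider the generalized Lyapunov function
\begin{equation}\label{V}
V=V_0+\sum_i\tau_ih_i\ge0.
\end{equation}
Integrating \eqref{diss} and using \eqref{bal} and \eqref{iqc} gives
\[
V(T)+\|e\|^2\le V(0)+\mu^2\|w\|^2.
\]
This proves the level, and also covers nonzero initial conditions.

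For the order, let $\E_L\nu_0+R^Tf_0=0$. The point $(0,\nu_0,f_0,0,0)$ lies in
$\mathcal Z_0$, and the forms in \eqref{L1} and \eqref{L2} both vanish there. As they
are semidefinite, this point is orthogonal to $\mathcal Z_0$ for both. Subtracting
gives $\xi^T(Q-P)\nu_0=0$ for all $\xi$. Hence
\[
\rank(Q-P)\le\rank\E-\dim(\im\E\cap\im R^T)=\rank[\E\ \ R^T]-\rank R.
\]

(ii) Apply the proof of Theorem 1 to $(\Sigma_p)$, leaving $p$ unconstrained in free
trajectories and appending the numbers $\int(|\Gamma_jx|^2-|p_j|^2)$ to $g$. Lemma 1
does not depend on the meaning of $g$. Use launches with $p=0$ and
$\Gamma_jx_0\ne0$, so that the new components are also positive and as large as
desired. Step 3 then keeps their running integrals positive. Lemma 3, applied with
$p$ unchanged, alters these integrals uniformly little. Since $p=0$ near $t=0$,
\eqref{iqc} is preserved. We conclude that there are $\tau,\sigma\ge0$ and a filter
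with $\int(|e|^2+S)\le0$ on every cycle.

Take a cycle with $u=0$, and with $y=0$ on $[0,t]$. Its negative is also a cycle. It
has the same $S$ and receives the same estimate on $[0,t]$. Averaging the two
inequalities yields
\begin{equation}\label{hid}
\int_0^t|Hx|^2+\int_0^TS\le0.
\end{equation}
Following Willems \cite{Wil}, define
\[
P(\xi_0)=\sup\int_0^\infty S,\qquad
Q(\xi_0)=-\sup\int_{-\infty}^0\big(S+|Hx|^2\big).
\]
The suprema are over compactly supported $\mathcal L_2$ paths $\zeta$ on the
respective half-lines with $\dot\xi=\nu$ and $\xi(0)=\xi_0$. The paths lie in
$\mathcal Z$ for $P$ and in $\mathcal Z_0$ for $Q$. Both families are nonempty by
Assumption 1. Joining one path of each kind gives a cycle, so \eqref{hid} shows that
both values are finite and that $P\le Q$. The continuation in Step 1, with $p=0$,
shows that $P\ge0$.

Each value is a finite supremum of a quadratic functional over a fiber of a linear
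map. Parametrize the fiber by a linear section plus the kernel. The supremum is then
a quadratic form in $\xi_0$ plus the squared dual norm, for a semidefinite inner
product on the kernel, of a functional linear in $\xi_0$. So $P$ and $Q$ are
quadratic forms.

By concatenation,
\[
P(\xi(t))-P(\xi(0))+\int_0^tS\le0
\]
along paths in $\mathcal Z$. The same holds for $Q$ and $S+|Hx|^2$ along paths in
$\mathcal Z_0$. By Assumption 1, a smooth path of the appropriate kind starts at each
point of $\mathcal Z$ or $\mathcal Z_0$. Differentiating at $t=0$ gives \eqref{L1}
and \eqref{L2}. $\blacksquare$\\

\textbf{Remark 2.} The unknown mass matrix occurs in the Lyapunov function \eqref{V},
but in neither the LMIs nor the filter. This removes the obstacle identified in
\cite{Abb}. Under the hypotheses of part (ii), no other Lyapunov function and no
other filter can give a better level.\\

\textbf{Remark 3.} Suppose that \eqref{L1} and \eqref{L2} hold with right side
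$-\epsilon|x|^2$, where $\epsilon>0$. Then the last bound in \eqref{diss} improves to
$-\epsilon(|\hat x|^2+|x-\hat x|^2)$. Hence $x$ and $x_F$ belong to
$\mathcal L_2[0,\infty)$ whenever $w$ does, for any initial condition, and $A_F$ is
Hurwitz. If $H\ne0$ and the LMIs are feasible for $\gamma>0$, every $\gamma'<\gamma$
has such a margin, namely $\epsilon=\sigma_2(\gamma^2-\gamma'^2)$. To see that
$\sigma_2>0$, evaluate \eqref{L2} with $Hx\ne0$, $p_2=-(Ax,Cx)$ and
$\nu,f,p_1,w$ zero.

\section{Robustness Against Small Mass Uncertainty}

One might expect a tight bound on $\Delta\E$ and its derivatives to allow a better
filter. We show that it does not when the uncertainty reaches every state. Let
\begin{gather}
x=(x_1,\dots,x_k),\qquad R_ix=x_i\in\R^{n_i},\qquad n_i\ge3,\notag\\
\E=\diag(\E_1,0,\dots,0),\qquad\E_1=\E_1^T\succeq0.\label{blk}
\end{gather}
Let $\Delta A$, $\Delta C$ and $\Psi$ vanish. Call $\Phi$ \emph{admissible} if its
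$i$th block depends only on $(x_i,u)$ and is $\gamma$-Lipschitz in $x_i$. For $k=1$
this is unstructured uncertainty in an arbitrary positive semidefinite mass matrix,
with an arbitrary $\gamma$-Lipschitz $\Phi$. Further blocks represent parasitic
masses. Put $A_\gamma=A+\gamma I$.\\

\emph{\textbf{Theorem 3.} In this setting let Assumption 1 hold, and suppose that each
block has a damped direction, that is, $a_i^T(A_\gamma)_{ii}a_i<0$ for some $a_i$. Fix
$\mu>0$, $\rho>0$ and an integer $r\ge0$. The following are equivalent.}
\begin{itemize}
\item[(a)] \emph{For each admissible $\Phi$, some filter has level $\mu$ for all
inertias whose derivatives of orders $0,\dots,r$ are bounded in norm by $\rho$.}
\item[(b)] \emph{There are $\Lambda=\diag(\tau_1I,\dots,\tau_kI)\succeq0$ and $D_F$
such that}
\begin{equation}\label{L4}
\begin{bmatrix}
A_\gamma^T\Lambda+\Lambda A_\gamma&\Lambda B&(H-D_FC)^T\\
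\star&-\mu^2I&-(D_FD)^T\\
\star&\star&-I
\end{bmatrix}\preceq0.
\end{equation}
\item[(c)] \emph{A static filter $z_F=D_Fy$ has level $\mu$ for all admissible $\Phi$
and all inertias, of any size.}
\end{itemize}
\emph{In particular, the optimal level does not depend on $\rho$, $r$ or $\E_1$.}\\

\textbf{Proof:} For $\chi=(x,w)$ write $y(\chi)=Cx+Dw$. By a Schur complement,
\eqref{L4} says that
\begin{equation}\label{pt}
|Hx-D_Fy(\chi)|^2\le\Theta(\chi):=\mu^2|w|^2-2x^T\Lambda(A_\gamma x+Bw)
\quad\text{for all }\chi.
\end{equation}
Along a motion,
\[
\frac d{dt}\Big(x^T\Lambda\E x+2\sum_i\tau_ih_i\Big)
=2x^T\Lambda(Ax+\Phi+Bw)\le2x^T\Lambda(A_\gamma x+Bw).
\]
Integration shows that (b) implies (c), which implies (a). Suppose now that (b) fails.
We show that (a) fails for $\Phi=\gamma x$ and $u=0$.

\emph{Step 1: a balanced mixture.} Call $\chi$ \emph{hidden} if $y(\chi)=0$. For
$i\ge1$ put $b_i(\chi)=x_i^T(A_\gamma x+Bw)_i$. Put $b_0(\chi)=|Hx|^2-\mu^2|w|^2$ if
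$\chi$ is hidden, and $b_0(\chi)=-\mu^2|w|^2$ otherwise. We claim that the vectors
$b(\chi)$ with all $x_i\ne0$ generate $\R^{k+1}$ as a convex cone.

If not, some $\lambda\ne0$ satisfies $\lambda^Tb(\chi)\le0$ at all these points. Since
$D$ is onto, the non-hidden ones are dense in the whole space and the hidden ones are
dense in $\{y=0\}$. Thus
\[
\sum_{i\ge1}\lambda_ib_i(\chi)-\lambda_0\mu^2|w|^2\le0\quad\text{for all }\chi,
\]
and on $\{y=0\}$ the same holds with $\lambda_0|Hx|^2$ added. Taking $x=0$ gives
$\lambda_0\ge0$, and the damped directions give $\lambda_i\ge0$. If $\lambda_0=0$, the
term linear in $w$ must vanish. As $B$ is onto, this forces $\lambda=0$. So we may take
$\lambda_0=1$ and $\tau_i=\lambda_i/2$.

Then $\Theta\ge0$ everywhere and $\Theta\ge|Hx|^2$ on $\{y=0\}$. Let $\hat\chi$ minimize
$\Theta$ for given $y$, linearly in $y$, and set $D_Fy=H\hat x$. We get
\[
|Hx-D_Fy|^2\le\Theta(\chi-\hat\chi)=\Theta(\chi)-\Theta(\hat\chi)\le\Theta(\chi).
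\]
This is \eqref{pt}, a contradiction. The claim follows.

Hence there are finitely many points $\chi^a=(x^a,w^a)$, $a=1,2,\dots$, and weights
$\alpha_a>0$ such that
\begin{equation}\label{mix}
\sum_a\alpha_ab_0(\chi^a)=\beta>0,\qquad\sum_a\alpha_ab_i(\chi^a)=0\quad(i\ge1).
\end{equation}
By homogeneity we may assume that $\sum\alpha_a=1$ and that every $x^a$ lies on the
connected manifold
\[
\mathcal X=\{x:\ x_i\ne0\text{ for all }i,\ \ x_1^T(\E_1+\tfrac\rho2I)x_1=1\}.
\]

\emph{Step 2: trajectories with a common record.} Let $\chi^0=(x^1,w^0)$, where
$w^0=-B^+A_\gamma x^1$ and $B^+$ is a right inverse of $B$. Join each ordered pair among
$\chi^0$ and the $\pm\chi^a$ by a smooth path that has $x\in\mathcal X$ and is constant
near its ends. Since $D$ is onto, $w$ can be chosen so that $y$ interpolates its two end
values with one fixed profile. On these finitely many paths, $|x_i|\ge c>0$.

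On $[0,1]$ take $x=\varphi(t)x^1$ and $f_i=m_i\dot x_i$, and solve for $w$ using $B^+$.
Here $\varphi$ is smooth, positive on $(0,1]$, equal to $t$ near $0$ and equal to $1$
near $1$. The constants are $m_1=\rho/2$ and $m_i=\rho c^2/(2|x_i^1|^2)$ for $i\ge2$.
This piece ends at $\chi^0$.

Divide $[1,1+T]$ into periods of length $\delta$, and each period into slots of lengths
$\alpha_a\delta$. In slot $a$, spend the first fraction $\delta$ of the slot moving to
$\chi^a$ along the chosen path, and then stay there. If $\chi^a$ is hidden, use
$\pm\chi^a$ instead, with an independent fair sign for each such slot. Define
$f=A_\gamma x+Bw-\E\dot x$. This gives finitely many smooth free trajectories, and they
all have the same record.

By \eqref{mix}, the integral $U_i(t)=\int_0^tb_i$ changes by $O(\delta^2)$ over a period
and by $O(\delta)$ within one. So $U_i(t)-U_i(1)=O((1+T)\delta)$. The integrals
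$h_i=\int_0^tx_i^Tf_i$ satisfy $h_1=U_1-\frac12x_1^T\E_1x_1$ and $h_i=U_i$ for $i\ge2$.
For $t\ge1$ it follows that
\[
2h_1=\tfrac\rho2|x_1|^2+O((1+T)\delta),\qquad
2h_i=\tfrac\rho2c^2+O((1+T)\delta)\quad(i\ge2).
\]
Let $\langle\cdot\rangle$ denote the average over the signs. While the trajectory stays
at a hidden point, $\langle z\rangle=0$. Therefore
\begin{equation}\label{var}
\big\langle\|z-\langle z\rangle\|^2-\mu^2\|w\|^2\big\rangle
\ge\beta T-O(\delta T)-O(1).
\end{equation}
Choose $T$ large and then $\delta$ small. The right side of \eqref{var} is then
positive, and $0<2h_i<\rho|x_i|^2$ for all $t>0$.

\emph{Step 3: small inertias.} Lemma 3(i) replaces these trajectories by motions with
the same record and $J_i\preceq\rho I$, keeping the left side of \eqref{var} positive.
Multiply $x,f,w,q$ by $\kappa$. By \eqref{EL}, the results are motions with inertias
$J_i(q/\kappa)$. There are finitely many inertias, each constant outside a compact set.
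So one large $\kappa$ brings all derivatives of orders $1,\dots,r$ below $\rho$.

The scaled motions still share a record, so any filter gives them the same $z_F$. Since
$\langle\|z-z_F\|^2\rangle\ge\langle\|z-\langle z\rangle\|^2\rangle$, one of them has
$\|e\|>\mu\|w\|$. $\blacksquare$\\

\textbf{Remark 4.} Causality was not used, so even a noncausal smoother cannot improve
on the static gain. The motions in Step 3 have large amplitude when $\rho$ is small. The
theorem concerns global gain bounds, and does not exclude better performance under a
prior bound on the velocities.\\

In two cases the same LMI is exact for constant mass matrices and linear filters.\\

\emph{\textbf{Proposition 1.} Under the hypotheses of Theorem 3, let $k=1$ and
$\Phi=\gamma x$. Let either $\E=0$ and $\rho>0$, or $\rho=\infty$. If a stable, proper,
finite-order linear time-invariant filter has level $\mu$ for all constant
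$0\preceq J_1\preceq\rho I$, then \eqref{L4} is feasible.}\\

\textbf{Proof:} Let $G$ be the transfer matrix from $y$ to $z_F$. Put $D_F=G(\infty)$ in
the first case and $D_F=G(0)$ in the second. Let $X\succ0$ be real, and let complex
vectors $x,w$ satisfy $jXx=A_\gamma x+Bw$. The inertia $X/\omega-\E$ is allowed for large
$\omega$ in the first case and for small $\omega>0$ in the second. With this inertia,
$\mathrm{Re}\,[(x,w)e^{j\omega t}]$ solves \eqref{s1}, and it can be reached from rest by
Assumption 1. Averaging over time and passing to the limit in $\omega$ gives
\begin{equation}\label{sin}
|Hx-D_F(Cx+Dw)|\le\mu|w|.
\end{equation}
Now let $x,w$ be real, with $b=A_\gamma x+Bw$ orthogonal to $x$. Put
$x_\epsilon=x-j\epsilon b$ and $X=\epsilon I+bb^T/(\epsilon|b|^2)$, omitting the last term
if $b=0$. Then $jXx_\epsilon=b+j\epsilon x_\epsilon\to b$. As $B$ is onto, there are
$w_\epsilon\to w$ with $jXx_\epsilon=A_\gamma x_\epsilon+Bw_\epsilon$. So \eqref{sin} holds
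on the zero set of the indefinite form $x^T(A_\gamma x+Bw)$.

A quadratic form that is nonpositive on the zero set of an indefinite form becomes
negative semidefinite after adding a suitable real multiple of that form \cite{Mor}. This
gives \eqref{pt} with $\Lambda=\tau_1I$, and the damped direction forces $\tau_1\ge0$.
$\blacksquare$

\section{Illustrative Example}

Let $n=3$, $k=1$, $R_1=I$, $0\le\gamma<1$, $0<\epsilon\le1/\sqrt2$, and
\begin{gather*}
\E=\diag(1,1,0),\qquad A=-I,\qquad C=I,\qquad H=[\,0\ \ 1\ \ 0\,],\\
B=[\,\diag(1,\epsilon,\epsilon)\ \ 0\,],\qquad D=[\,0\ \ I\,].
\end{gather*}
By Step 1 in the proof of Theorem 3, \eqref{L4} is feasible exactly when, for some
$\tau_1\ge0$, we have $\Theta\ge0$ everywhere and $\Theta\ge|Hx|^2$ on $\{y=0\}$.
Minimizing over the process disturbance turns these conditions into
\[
0\le\tau_1\le2(1-\gamma)\mu^2,\qquad
\mu^2+2(1-\gamma)\tau_1-\frac{\epsilon^2\tau_1^2}{\mu^2}\ge1.
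\]
The best choice is $\tau_1=2(1-\gamma)\mu^2$. So, for every $\rho>0$ and every $r$, the
optimal level and an optimal filter are
\[
\mu^*=\frac1{\sqrt{1+4(1-\gamma)^2(1-\epsilon^2)}},\qquad z_F=(\mu^*)^2\,Hy.
\]
Solving this formula for $\gamma$ gives, within the stated range, the maximum admissible
Lipschitz constant over all filters.

For comparison, let $\gamma=0$ and let $0\preceq\Delta\E\preceq\rho I$ be constant. For
$\mathrm{Re}\,s\ge0$, the matrix $Y=(s(\E+\Delta\E)+I)^{-1}$ has norm at most one, and
\[
HY=\frac1{s+1}H-\frac s{s+1}H\,\Delta\E\,Y.
\]
Thus even $z_F=0$ has level $\epsilon+\rho$. With $\epsilon=\rho=0.01$, constant
uncertainty permits the level $0.02$. If $\Delta\E$ may depend on the configuration,
however slowly, no filter achieves $0.447$.

\section{Conclusions and Future Research Directions}

Under the hypotheses of Theorem 1, the only property of an unknown
configuration-dependent inertia that a robust filter can exploit is that its kinetic
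energy is nonnegative. Filtering with such a mass matrix is then equivalent to filtering
with a known one and one multiplier per body. For linear plants and integral uncertainty
bounds, the condition is a set of LMIs with an explicit optimal filter. In the setting of
Theorem 3, an arbitrarily small uncertainty already has the full effect. Three questions
are not settled here.

\begin{description}
\item[\emph{bounded inertias in general plants}:] Outside Remark 1 and Theorem 3, and
without internal coordinates, our conditions are only shown to be sufficient for a fixed
bound $\rho$.
\item[\emph{constant parameters}:] Section 6 shows that a small constant uncertainty can
permit a much better level. We have no exact condition for it beyond Proposition 1.
\item[\emph{memoryless nonlinearities}:] Theorem 1 is exact for them, but the passage from
$(\Sigma_s)$ to $(\Sigma_p)$ may be conservative, as it already is when the mass matrix is
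known.
\end{description}

\begin{thebibliography}{99}

\bibitem{Abb} M.~Abbaszadeh. A generalized robust filtering framework for nonlinear
differential-algebraic systems. arXiv:1402.5511, 2014.

\bibitem{AM} M.~Abbaszadeh and H.~J. Marquez. A generalized framework for robust nonlinear
$H_\infty$ filtering of Lipschitz descriptor systems with parametric and nonlinear
uncertainties. \emph{Automatica}, 48(5):894--900, 2012.

\bibitem{BMPS} P.~Benner, V.~Mehrmann, A.~Prajapati, and P.~Sharma. Characterization of
stability radii for robustly asymptotically stable dissipative Hamiltonian
differential-algebraic systems. arXiv:2605.13891, 2026.

\bibitem{Bla} D.~Blackwell. An analog of the minimax theorem for vector payoffs.
\emph{Pacific Journal of Mathematics}, 6:1--8, 1956.

\bibitem{CH} J.~E. Colgate and N.~Hogan. Robust control of dynamically interacting systems.
\emph{International Journal of Control}, 48(1):65--88, 1988.

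\bibitem{Her} H.~Hertz. \emph{Die Prinzipien der Mechanik}. Barth, Leipzig, 1894.

\bibitem{ITC} J.~Y. Ishihara, M.~H. Terra, and J.~C.~T. Campos. Robust Kalman filter for
descriptor systems. \emph{IEEE Transactions on Automatic Control}, 51(8), 2006.

\bibitem{KK} H.~K. Khalil and P.~V. Kokotovi\'c. D-stability and multi-parameter singular
perturbation. \emph{SIAM Journal on Control and Optimization}, 17(1), 1979.

\bibitem{KS} S.~Z. Khong and A.~van der Schaft. The converse of the passivity and
small-gain theorems for input-output maps. \emph{Automatica}, 97, 2018. arXiv:1707.00148.

\bibitem{LF} H.~Li and M.~Fu. A linear matrix inequality approach to robust $H_\infty$
filtering. \emph{IEEE Transactions on Signal Processing}, 45(9), 1997.

\bibitem{Lin} C.~Lin, J.~L. Wang, G.-H. Yang, and J.~Lam. Robust stabilization via state
feedback for descriptor systems with uncertainties in the derivative matrix.
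\emph{International Journal of Control}, 73(5), 2000.

\bibitem{MT} A.~Megretski and S.~Treil. Power distribution inequalities in optimization and
robustness of uncertain systems. \emph{Journal of Mathematical Systems, Estimation, and
Control}, 3(3):301--319, 1993.

\bibitem{Mor} J.~J. Mor\'e. Generalizations of the trust region problem.
\emph{Optimization Methods and Software}, 2:189--209, 1993.

\bibitem{Rif} L.~Rifford. Closing geodesics in $C^1$ topology. \emph{Journal of
Differential Geometry}, 91(3), 2012.

\bibitem{SP} A.~V. Savkin and I.~R. Petersen. Nonlinear versus linear control in the
absolute stabilizability of uncertain systems with structured uncertainty. \emph{IEEE
Transactions on Automatic Control}, 40(1), 1995.

\bibitem{ST} R.~Sharma and N.~K. Tomar. Functional $H_\infty$ filtering for descriptor
systems with incrementally quadratic nonlinearities under disturbances. arXiv:2607.25000,
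2026.

\bibitem{Wil} J.~C. Willems. Dissipative dynamical systems, Parts I and II. \emph{Archive
for Rational Mechanics and Analysis}, 45(5):321--393, 1972.

\end{thebibliography}
\end{document}
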